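# Universal Switching IIR Least Squares Prediction With Polylogarithmic Complexity per Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential prediction of bounded individual sequences under the square-error loss. The competitor may partition the data and apply a different infinite impulse response (IIR) filter of order $p$, with $m$ inputs, in each segment. Its poles may lie anywhere in the closed unit disk. We construct a deterministic algorithm whose regret is of order $mp$ per segment and whose amortized complexity is of order $(mp)^2$ per sample, both up to powers of the logarithm of the data length, the dimensions and the filter gain. Apart from these factors, the regret is min–max optimal and the complexity is that of one recursive least squares filter with $mp$ taps. No stability margin, positive real condition or model of the data is assumed, and the algorithm knows neither the data length nor the transitions. The proof splits the advantage of any IIR filter into a few delayed narrowband components. It then shows that a bank of narrowband adaptive filters, whose size is linear in the data length, can be combined sequentially at polylogarithmic cost per sample.**

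***Index Terms*—Adaptive IIR filtering, fast algorithms, prediction, switching, universal.**

## I. Introduction

In universal prediction, an algorithm is judged by its regret. This is the amount by which its accumulated loss exceeds that of the best member of a competition class, chosen after all the data have been seen. The guarantee must hold for every individual sequence. Its value depends on how rich the class is and on how much computation the algorithm needs.

Kozat and Singer [1] considered competitors that cut $n$ samples into $k+1$ segments and use a separate linear regressor in each. Using the transition diagram of Willems [2], they obtained regret $O(\ln n)$ per parameter and per transition, with complexity $O(n)$ per sample. Later work reduced the complexity to $O(\ln n)$ at the price of another logarithm in the regret [3], [4]. As predictors, these competitors have finite impulse responses. Steady-state Kalman predictors, predictors of autoregressive moving average processes, and resonators are instead recursive. They have few parameters, but their memory can be as long as the data.

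In this paper, we compete with switching recursive filters of order $p$ with $m$ inputs. Let $B$ bound their impulse responses and let $\Lambda=\ln(2nmpB)$. We obtain

$$\text{regret } O\big((k+1)\,mp\,\Lambda^{10}\big)\quad\text{with}\quad O\big(m^2p^2\Lambda^{9}\big)\text{ amortized operations per sample.}$$

Neither bound depends on the distance from the poles to the unit circle.

The loss of a recursive filter is not convex in its coefficients. Classical adaptive IIR algorithms may stop at local minima, or require the unknown denominator to satisfy a positive real condition [5]. One remedy is to approximate the competitor by a filter with finite memory [6]–[9]. The memory needed then grows with the reciprocal of the stability margin. Spectral filtering removes the margin when the poles are real [10], [11]. Its extension to complex poles [12] has a bound that contains a $\sqrt n$ term and a term proportional to the total disturbance. The recent results [13], [14] concern data that are themselves generated by a linear system. None of these works gives polylogarithmic regret for arbitrary poles on arbitrary sequences, even when $k=0$.

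Our main concern is complexity. The second-order responses $\cos(2\pi q\tau/n)$, $0\le q<n/2$, are orthogonal over $n$ samples. A fixed set of regressors, or a mixture of fixed filters, therefore needs $\Omega(n)$ members to represent them. We also keep a bank of about this size. However, we update its finer members only rarely, and all together, by the fast Fourier transform (FFT). The difficulty is that their weights are then out of date. We overcome it by forcing the prediction error to have no large Fourier coefficient on any interval. This property at short time scales makes rare updates safe at longer scales, which in turn enforces the property there.

Several ingredients are borrowed. The way predictions are selected is the defensive forecasting method of Vovk, Takemura and Shafer [15]. Filters that reproduce an unknown set of modes were used for denoising by Juditsky and Nemirovski [16] and by Ostrovskii [17], who also treats causal filters. Ours are built from the constrained notch filter [18] and the scattered look-ahead transformation [19]. The bank has the form of a frequency-domain adaptive filter [20], and we use online convolution as in [21].

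Section II states the upper and lower bounds. Section III gives the fast combination method. Section IV constructs the bank and proves the upper bound.

## II. Switching IIR Prediction

At time $t=1,2,\ldots$, an algorithm observes $y_1[t],\ldots,y_m[t]\in[-1,1]$, outputs $\tilde x[t]$, and then observes $x[t]\in[-1,1]$. Other known amplitude bounds reduce to these by scaling. One-step prediction is the case $m=1$, $y_1[t]=x[t-1]$.

We write $z$ for the unit delay. Fix integers $p\ge1$ and $r\ge0$, and a number $B\ge1$. A *competing filter* is a tuple of real sequences $w_0,\ldots,w_m$, indexed by $\tau\ge0$, with two properties.

1. There is a real polynomial $a(z)=\prod_{l=1}^p(1-\lambda_lz)$, with all $|\lambda_l|\le1$, such that each $a(z)\sum_\tau w_j[\tau]z^\tau$ is a polynomial of degree at most $p$.
2. $|w_j[\tau]|\le B(1+\tau)^r$ for all $j$ and $\tau$.

On a segment that starts at $t_0$, the filter predicts

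$$u[t]=w_0[t-t_0]+\sum_{j=1}^m\sum_{\tau=0}^{t-t_0}w_j[\tau]\,y_j[t-\tau]. \tag{1}$$

The term $w_0$ is the response to the initial state. Every state-space filter with $p$ states and spectral radius at most one has the first property. The second, with $r=0$, allows all stable responses with peak gain at most $B$, as well as integrators and undamped sinusoids. Larger $r$ allows repeated poles on the unit circle.

Define

$$R_k[n]\triangleq\sum_{t=1}^n(x[t]-\tilde x[t])^2-\inf_u\sum_{t=1}^n(x[t]-u[t])^2,$$

where the infimum is over all partitions into at most $k+1$ segments and all choices of a competing filter for each segment. Complexity counts arithmetic operations, comparisons and square roots.

*Theorem 1:* Given $m,p,B,r$, there is a deterministic sequential algorithm such that, for all sequences and all $n$ and $k$,

$$R_k[n]\le C(k+1)\,mp\,\ln^{10}(2nmpB).$$

For every $n$, its first $n$ predictions take at most $Cn\,m^2p^2\ln^9(2nmpB)$ operations. The constant $C$ depends only on $r$, and the algorithm does not depend on $n$ or $k$.

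The proof occupies Sections III and IV. An elementary argument shows that only the logarithmic factors in the regret can be improved.

*Theorem 2:* For every deterministic sequential algorithm, there are sequences with $R_k[n]\ge\min\{n,(k+1)mp\}$.

*Proof of Theorem 2:* Form $k+1$ segments of length $mp$. In each, let $y_j$ be a unit impulse at offset $(j-1)p$, and choose $x[t]=\pm1$ so that $|x[t]-\tilde x[t]|\ge1$. Afterwards set all signals to zero and extend the last segment. In each segment, a filter with $a=1$, $w_0=0$ and $p$ taps $\pm1$ per input reproduces $x$ exactly. ∎

## III. Combining Narrowband Adaptive Filters

In this section the horizon is known and time runs over $0,\ldots,n-1$. Let $n,\kappa,L$ be powers of two, let $\rho\ge1$ and $0<\mu\le1$, and assume

$$2^L\ge64\kappa\rho n^2. \tag{2}$$

An interval is *dyadic* if its length is a power of two that divides its starting time. Put $\varepsilon[t]=x[t]-\tilde x[t]$. Our predictions lie in $[-1,1]$, so $|\varepsilon[t]|\le2$. For a complex sequence $f$ and an interval $J$, define

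$$\|f\|_J^2\triangleq\sum_{t\in J}|f[t]|^2,\qquad G_J(f)\triangleq2\,\mathrm{Re}\sum_{t\in J}\varepsilon[t]f[t]-\|f\|_J^2 .$$

Thus $G_J(f)=\|\varepsilon\|_J^2-\|\varepsilon-f\|_J^2$ is the loss saved by adding $f$ to our predictions. The regret to $u$ on $J$ is $G_J(u-\tilde x)$.

We are given a fixed collection of *advisers*. Each is active on a dyadic interval $J$ and proposes a correction $f$ there. Its announcements may depend on everything observed so far. There are two kinds.

- A *wideband* adviser announces a real number $v[t]$ before we predict at time $t$. Its correction is $f=\mu(v-\tilde x)$.
- A *narrowband* adviser has a block length $\ell\le|J|$, a power of two, and a frequency $\theta$ that is a multiple of $2\pi/(\kappa\ell)$. It divides $J$ into blocks of length $\ell$. At the start $t_b$ of each block it announces a complex polynomial $P$ of degree at most $L$. Its correction is $f[t_b+s]=e^{-i\theta s}P(s)$ for $0\le s<\ell$.

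At any time, at most $\rho$ wideband advisers are active, and at most $\rho\ell$ narrowband advisers of each block length $\ell$. The number active at once can thus be of order $\rho n$.

*Theorem 3:* Let $\beta=210L^{3/2}$. There is a deterministic algorithm with the following properties, for all data and all announcements.

(a) For every interval $I$, real $\omega$ and complex polynomial $P$ of degree at most $L$,

$$\Big|\sum_{t\in I}\varepsilon[t]e^{i\omega t}P(t)\Big|\le\beta\|P\|_I. \tag{3}$$

(b) The correction of every adviser satisfies $G_J(f)\le8\beta^2L$.

(c) Apart from the work of the advisers, the algorithm takes $O(n(\kappa+\rho)L^4)$ operations.

*Proof of Theorem 3:* We keep a collection of accounts, each with initial capital one. At time $t$, an account places a real stake, and its capital changes by the stake times $\varepsilon[t]$. An account stakes nothing outside its interval.

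*Adviser accounts.* Each adviser has one account. For a wideband adviser with current capital $K$, the stake is $Kf[t]/24$ if $\mu|v[t]|\le5$, and zero otherwise. When it stakes, $|\varepsilon[t]f[t]|\le12$, so its capital stays positive.

For a narrowband adviser, let $K$ be the capital at the start of a block $I$. If $\|f\|_I\le2\beta$, the stake is $K\,\mathrm{Re}f[t]/(4\beta^2)$ throughout $I$. Otherwise it is zero. Positivity of these capitals is proved below.

*Spectral accounts.* There is one account for each dyadic interval $I$ of length $T\ge L$, each of the $8T$ frequencies $\omega\in[0,2\pi)$ that are multiples of $2\pi/(8T)$, and each $\zeta\in\{\pm1,\pm i\}$. Put

$$\eta=\tfrac12\sqrt{L/T},\qquad\varphi[t]=\eta\,\mathrm{Re}(\zeta e^{i\omega t}),\qquad\ell=\max\{1,T/(32L^2)\},$$

and divide $I$ into blocks of length $\ell$. The account holds a weight $w$, initially one, that is constant within each block. Let $Z[t]$ be the sum of $\varphi[s]\varepsilon[s]$ over the times $s<t$ of the current block. The stake is

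$$\frac{w\,\varphi[t]\,(1+2Z[t])}{1+4\eta^2\ell}. \tag{4}$$

At the end of the block, with $Z$ the completed sum, we multiply $w$ by $(1+Z+Z^2)/(1+4\eta^2\ell)$.

Within a block,

$$\sum_{s<t}\varphi[s](1+2Z[s])\varepsilon[s]=Z[t]+Z[t]^2-\sum_{s<t}\varphi[s]^2\varepsilon[s]^2\ge Z[t]+Z[t]^2-4\eta^2\ell .$$

So if the capital is at least $w$ when the block starts, it remains at least $w(1+Z[t]+Z[t]^2)/(1+4\eta^2\ell)>0$. By induction, the capital is always positive and is at least $w$ at block boundaries.

*The prediction.* The sum of all stakes has the form $\sigma_0-\sigma_1\tilde x[t]$, where $\sigma_0$ and $\sigma_1\ge0$ are known before we predict. Let $\tilde x[t]$ be $\sigma_0/\sigma_1$ clipped to $[-1,1]$, or $\mathrm{sign}(\sigma_0)$ if $\sigma_1=0$. A positive total stake then implies $\tilde x[t]=1$ and $\varepsilon[t]\le0$. A negative one implies $\varepsilon[t]\ge0$. Hence the total capital never increases.

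There are at most $32n$ spectral accounts per length $T$, at most $\rho n$ narrowband accounts per block length, and at most $\rho n$ wideband accounts. Their number is at most $34\rho n^2\le e^L$. Therefore,

$$\text{whenever all capitals are positive, each is at most }e^L. \tag{5}$$

*Part (a).* We prove by induction on $\tau$ that

$$\max_\omega\Big|\sum_{t\in I}\varepsilon[t]e^{i\omega t}\Big|\le10\sqrt{L|I|} \tag{6}$$

for all dyadic $I\subseteq[0,\tau)$. For $\tau=0$ there is nothing to prove. Assume the claim for $\tau$.

Every interval is a disjoint union of dyadic intervals with at most two of each length. Summing a geometric series gives (6) with constant $70$ for all intervals in $[0,\tau)$. Since $|\varepsilon[\tau]|\le2$, it holds with constant $72$ for all intervals in $[0,\tau]$.

We deduce (3) for $I\subseteq[0,\tau]$. Let $g$ be the positive or negative part of $\mathrm{Re}P$ or $\mathrm{Im}P$. For $h>0$, the set $I_h=\{t\in I:g[t]>h\}$ consists of at most $2L$ intervals. By the Cauchy–Schwarz inequality, the sum of $\varepsilon[t]e^{i\omega t}$ over $I_h$ has modulus at most $72L\sqrt{2|I_h|}$. If $g_{(1)}\ge g_{(2)}\ge\cdots$ are the values of $g$ on $I$, then

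$$\int_0^\infty\sqrt{|I_h|}\,dh=\sum_lg_{(l)}\big(\sqrt l-\sqrt{l-1}\big)\le\|g\|_I\sqrt{1+\ln n}\le\sqrt L\,\|g\|_I .$$

The norms of the four parts sum to at most $2\|P\|_I$, and $144\sqrt2<210$. This gives (3).

Consequently, through time $\tau$, each full or partial block multiplies a narrowband capital by a factor in $[1/2,3/2]$. All capitals are thus positive after time $\tau$, and (5) applies.

It remains to prove (6) for dyadic $I$ ending at $\tau$. We use a second induction, on $T=|I|$. If $T<L$, the bound $2T$ suffices. Otherwise consider a spectral account of $I$. Each of its completed sums satisfies $Z\le1$. For $\ell=1$ this follows from $2\eta\le1$. For $\ell>1$, (6) for the shorter blocks gives $Z\le10\eta\sqrt{L\ell}=5/\sqrt{32}$. Since $1+Z+Z^2\ge e^Z$ for $Z\le1$, the final weight satisfies

$$L\ge\ln w\ge\eta\,\mathrm{Re}\Big(\zeta\sum_{t\in I}\varepsilon[t]e^{i\omega t}\Big)-4\eta^2T .$$

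The real part is therefore at most $4\sqrt{LT}$. Using all four values of $\zeta$, the modulus is at most $4\sqrt{2LT}$ on the frequency grid. By Bernstein's inequality, a polynomial of degree less than $T$ has derivative at most $T$ times its maximum on the unit circle. The maximum over all $\omega$ is thus at most $4\sqrt{2LT}/(1-\pi/8)<10\sqrt{LT}$. This completes both inductions and proves (a).

*Part (b).* We use $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. On a block $I$ where a narrowband account stakes, (3) shows that its log capital increases by at least

$$\frac{\mathrm{Re}\sum_{t\in I}\varepsilon[t]f[t]}{4\beta^2}-\frac{\|f\|_I^2}{16\beta^2}\ge\frac{G_I(f)}{8\beta^2}.$$

On any other block, $G_I(f)\le2\beta\|f\|_I-\|f\|_I^2<0$. So (5) gives (b).

When a wideband account stakes, its log capital increases by at least $(2\varepsilon[t]f[t]-f[t]^2)/48$. At other times $|f[t]|>4$, and this expression is negative. Hence $G_J(f)\le48L$.

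*Part (c).* Consider the spectral accounts of one interval during one block. Since

$$2\varphi[t]\varphi[s]=\eta^2\big(\cos\omega(t-s)+\zeta^2\cos\omega(t+s)\big),$$

their stakes (4) sum to

$$h_0[t]+\sum_{s<t}\big(h_1[t-s]+h_2[t+s]\big)\varepsilon[s], \tag{7}$$

where $s$ ranges over the block. The sequences $h_0,h_1,h_2$ are obtained from the weights by FFTs of size $8T$.

We evaluate (7) sequentially by recursion. We process the first half of the block, add its contribution to the second half by two fast convolutions, and then process the second half. This takes $O(\ell\log^2(2\ell))$ operations. One more FFT gives all the completed sums $Z$ and hence the new weights. As $T\le32L^2\ell$, the cost is $O(L^3)$ per sample for each of at most $L$ lengths $T$.

Now consider the narrowband advisers of block length $\ell$. Grouping their stakes by powers of $s$, we obtain the total stake on a block from $L+1$ FFTs of size $\kappa\ell$. Another $L+1$ FFTs give all the moments $\sum_s\varepsilon[t_b+s]s^\alpha e^{-i\theta s}$, $0\le\alpha\le L$. Using these moments and the Gram matrix of the monomials, each adviser's norm and new capital take $O(L^2)$ operations. The cost is $O((\kappa+\rho)L^2)$ per sample for each $\ell$. The wideband accounts cost $O(\rho)$ per sample. ∎

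## IV. The Universal Filter Bank

### A. Algorithmic Description

We continue with a known horizon $n$ that is a power of two. Round $p$ up to a power of two, which only enlarges the class. Let $L$ be the least power of two with $L\ge C_0\log_2(2nmpB)$, where $C_0$ is a sufficiently large constant depending on $r$. Set

$$\kappa=2^{15}pL^3,\qquad\rho=2\kappa L,\qquad\mu=\frac1{144L},\qquad\delta=8^{-L}.$$

For large $C_0$, condition (2) holds. We run the algorithm of Theorem 3 with the following advisers on every dyadic interval $J$.

The advisers on $J$ use $m+2$ signals, all set to zero outside $J$. The signal $\xi_0$ is a unit impulse at the start of $J$. The others are $\xi_j=y_j$ for $1\le j\le m$, and our own output $\xi_{m+1}=\tilde x$.

*Wideband adviser.* Let the vector $\phi[t]$ list all $\xi_j[t-\tau]$ with $0\le\tau\le\kappa$, except $\xi_{m+1}[t]$. The adviser applies the regressor of [22], [23], also used in [1], to the target $x'=\tilde x+\varepsilon/\mu$:

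$$v[t]=\phi[t]^T\Big(\delta\mathbf I+\sum_{s\le t}\phi[s]\phi[s]^T\Big)^{-1}\sum_{s<t}x'[s]\phi[s].$$

The sums are over $J$. This choice of target is a form of the surrogate loss in [24].

*Narrowband advisers.* For each power of two $\ell<|J|$, put $N=\kappa\ell$ and $\theta_q=2\pi q/N$. There is one adviser for each *width* $d$, a power of two with $L\le d\le\kappa/8$, and each multiple $q_0$ of $d/2$ in $[0,N)$. At the start $t_b$ of block $b$, compute

$$\Xi_{q,j}=\sum_{\tau=1}^{N/32}e^{-i\theta_q\tau}\xi_j[t_b-\tau].$$

Let $E_L$ be the Taylor polynomial of degree $L$ of the exponential. The adviser's regression matrix on this block is

$$F_b[s;(q,j)]=e^{-i\theta_{q_0}s}E_L(-i\theta_{q-q_0}s)\,\Xi_{q,j},\qquad0\le s<\ell,\quad q_0\le q<q_0+d. \tag{8}$$

Note that $|\theta_{q-q_0}s|\le\pi/4$. With $\varepsilon_b$ the error vector on block $b$, put

$$A_b=\delta\mathbf I+\sum_{b'\le b}F_{b'}^*F_{b'},\qquad S_b=\sum_{b'\le b}F_{b'}^*\varepsilon_{b'}.$$

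The adviser announces $f_b=F_bA_b^{-1}S_{b-1}$, which has the required form with frequency $\theta_{q_0}$. We write $Fc$ for the sequence on $J$ that equals $F_bc$ on block $b$.

*Complexity.* Each pair $(J,\ell)$ has at most $2N$ advisers, and each time lies in at most $L$ intervals $J$. So our value of $\rho$ is valid.

We can factor $F_b=UC_b$, where $U[s,\alpha]=e^{-i\theta_{q_0}s}s^\alpha$ for $0\le\alpha\le L$. The matrix $U$ is never formed. The product $U^*U$ depends only on $\ell$, and $U^*\varepsilon_b$ consists of the conjugates of moments computed in Theorem 3. Each update of $A_b$ has rank at most $L+1$. By the matrix inversion lemma, an adviser needs $O(m^2d^2L)$ operations per block. All the $\Xi_{q,j}$ come from $m+2$ FFTs.

There are $2N/d$ advisers of width $d$, so a pair $(J,\ell)$ costs $O(Nm^2\kappa L)$ per block, or $O(m^2\kappa^2L)$ per sample. At most $L^2$ pairs are active. The wideband advisers and the combination cost no more than this in total. The whole algorithm therefore takes

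$$O(nm^2\kappa^2L^3)=O(nm^2p^2L^9) \tag{9}$$

operations, including initialization.

### B. Performance of the Advisers

*Lemma 1:* For each narrowband adviser of width $d$ on $J$ and each complex vector $c$,

$$G_J(Fc)\le\delta\|c\|^2+O(mdL^4).$$

For each real vector $c$,

$$G_J\big(\mu(c^T\phi-\tilde x)\big)\le\delta\|c\|^2+O(m\kappa L).$$

*Proof of Lemma 1:* Let

$$\Phi_b=S_b^*A_b^{-1}S_b=\max_c\{2\,\mathrm{Re}\,S_b^*c-c^*A_bc\}.$$

The final value of $\Phi_b$ is at least $G_J(Fc)-\delta\|c\|^2$. Substituting $A_b^{-1}S_{b-1}$ in the maximum that defines $\Phi_{b-1}$ gives $\Phi_{b-1}\ge S_{b-1}^*A_b^{-1}S_{b-1}+\|f_b\|^2$. Hence

$$\Phi_b-\Phi_{b-1}\le2\,\mathrm{Re}\,\varepsilon_b^Tf_b-\|f_b\|^2+\|A_b^{-1/2}F_b^*\varepsilon_b\|^2 .$$

Apply (3) to each column of $F_bA_b^{-1/2}$. The last term is then at most

$$\beta^2\,\mathrm{tr}(A_b^{-1}F_b^*F_b)\le\beta^2\ln\frac{\det A_b}{\det A_{b-1}}.$$

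The entries of $F_b$ have modulus at most $3n$, so the logarithms sum to at most $(m+2)d\ln(1+9n^3/\delta)=O(mdL)$. Summing over blocks and using Theorem 3(b) proves the first bound.

For any real sequence $v'$,

$$G_J\big(\mu(v'-\tilde x)\big)=\|\varepsilon\|_J^2-\mu^2\|x'-v'\|_J^2 .$$

The regret bound of [22], [23] states that, for $d_0$ regressors bounded by one and a target bounded by $X$,

$$\|x'-v\|_J^2\le\|x'-c^T\phi\|_J^2+\delta\|c\|^2+X^2d_0\ln(1+n/\delta).$$

Here $X=3/\mu$ and $d_0=O(m\kappa)$. Together with Theorem 3(b), this proves the second bound. ∎

### C. Decomposition of an IIR Filter

The objects in this subsection are used only in the analysis. Fix a real polynomial $a(z)=\prod_{l=1}^p(1-\lambda_lz)$ with all $|\lambda_l|<1$. Fix also $B_1$ with $1\le B_1\le(2nmB)^{c_r}$, where $c_r$ is a constant that depends only on $r$ and is chosen before $C_0$. Call $V$ *admissible* if $aV$ is a real polynomial of degree at most $p$ and $|V|\le B_1$ on the unit circle.

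For a power of two $\ell$, define

$$R_\ell=\exp\Big(\frac{64L}{\kappa\ell}\Big),\qquad h_\ell(\theta)=\sum_{l=1}^p\min\Big\{2,\frac{2\pi\ln R_\ell}{|\theta+\arg\lambda_l|}\Big\},$$

where angles are reduced to $[-\pi,\pi]$ and $\arg0=0$. The next lemma gives a filter $\psi_\ell$ with delay $\ell$ such that $1-\psi_\ell$ cancels the slowly decaying modes of $V$, while $\psi_\ell$ is very small away from their frequencies.

*Lemma 2:* There is a real rational function $\psi_\ell$ such that, for every admissible $V$, the following hold on $|z|\le R_\ell$.

(i) Both $\psi_\ell$ and $(1-\psi_\ell)V$ are analytic, with $|\psi_\ell|\le6|z/R_\ell|^\ell$ and $|(1-\psi_\ell)V|\le7B_1$.

(ii) On any ray $\arg z=\theta$ with $h_\ell(\theta)\le1/(2L)$, we have $|\psi_\ell|\le3\cdot2^{-L}|z/R_\ell|^\ell$ and $|V|\le2B_1$.

*Proof of Lemma 2:* Write $R=R_\ell$ and consider the notch filter

$$\Theta(z)=\prod_{l=1}^p\frac{1-\lambda_lz}{R-\lambda_lz/R}.$$

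The identity $|R-w/R|^2-|1-w|^2=(R^2-1)(1-|w|^2/R^2)$ shows that each factor has modulus at most one on $|z|\le R$.

The function $\Theta V$ is analytic on this disk. On $|z|=R$, we have $|R-\lambda_lz/R|=|z-\bar\lambda_l|$, so $|\Theta V|$ equals the modulus of $aV/\prod_l(z-\bar\lambda_l)$. The latter function is analytic on $|z|\ge1$, including infinity, and has modulus $|V|$ on the unit circle. Two applications of the maximum principle give

$$|\Theta|\le1,\qquad|\Theta V|\le B_1\qquad(|z|\le R). \tag{10}$$

Now define

$$\Omega(z)=R^{p\ell}\prod_{\zeta^\ell=1}\Theta(\zeta z),\qquad\chi=\Big(\frac{1-\Theta}{1-(1-1/L)\Theta}\Big)^L,\qquad\psi_\ell=(1-\Omega)\chi .$$

Since $R^{p\ell}\le2$, the quotient $\Omega/\Theta$ is analytic and bounded by $2$. Also, $\Omega$ is a power series in $z^\ell$ with $\Omega(0)=1$. Schwarz's lemma gives $|1-\Omega|\le3|z/R|^\ell$.

The map $w\mapsto(1-w)/(1-(1-1/L)w)$ sends the unit disk onto the disk with diameter $[0,(1-\frac1{2L})^{-1}]$. Its $L$th power is therefore bounded by $2$, and it equals one at $w=0$. Thus $|\chi|\le2$, and by Schwarz's lemma $(1-\chi)/\Theta$ is analytic and bounded by $3$. Since $1-\psi_\ell=(1-\chi)+\Omega\chi$, part (i) follows from (10).

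For (ii), put $w=\lambda_lz$. The $l$th factor of $\Theta$ differs from one by

$$\frac{(R-1)\,|1+w/R|}{R\,|1-w/R^2|}\le\frac{2\pi\ln R}{|\theta+\arg\lambda_l|}.$$

Here we used $|1-se^{i\varphi}|\ge|\varphi|/\pi$ for $s\ge0$ and $|\varphi|\le\pi$. All factors lie in the unit disk, so $|1-\Theta|\le h_\ell(\theta)\le1/(2L)$. Hence $|\chi|\le(L|1-\Theta|)^L\le2^{-L}$. Finally, $|\Theta|\ge1/2$ and (10) give $|V|\le2B_1$. ∎

For a bounded function $H$ on the unit circle, write $H[\tau]=\frac1{2\pi}\int H(e^{i\theta})e^{-i\theta\tau}d\theta$. Let $H\xi$ denote the convolution of this sequence with $\xi$.

*Lemma 3:* Let $J$ be dyadic and let $V_0,\ldots,V_m$ be admissible. Let $D$ equal $\sum_{j=0}^mV_j\xi_j-\tilde x$ on $J$ and zero elsewhere. Then there are sequences $g_0,g_1,\ldots$ on $J$ of the following form. The first is $g_0=c_0^T\phi-\tilde x$, with $c_0$ real. Each other $g_\nu$ equals $Fc_\nu$ for a narrowband adviser on $J$ of width $d_\nu$. Moreover, $\delta\|c_\nu\|^2\le1$ for all $\nu$, and

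$$\sum_{\nu\ge1}d_\nu\le\kappa L,\qquad\sum_{t\in J}\Big|D[t]-\sum_\nu g_\nu[t]\Big|\le1,\qquad\mu\sum_\nu\|g_\nu\|_J^2\le\|D\|_J^2+1. \tag{11}$$

*Proof of Lemma 3:* Call a quantity *negligible* if its modulus is at most $(2nmpB_1L)^c\,2^{-L}$ for an absolute constant $c$. Only finitely many such constants occur. By the choice of $C_0$, every negligible quantity below is at most one.

Put $V_{m+1}=-1$, which is admissible, and $D_\infty=\sum_{j=0}^{m+1}V_j\xi_j$. This sequence vanishes before $J$, equals $D$ on $J$, and has $\ell_2$ norm at most $(m+2)B_1\sqrt n$. Let $\Psi_\ell=\psi_\ell-\psi_{2\ell}$. Since $\psi_{|J|}$ has delay $|J|$, telescoping over powers of two gives

$$D=(1-\psi_1)D+\sum_{\ell<|J|}\Psi_\ell D\qquad\text{on }J. \tag{12}$$

*Step 1: Each $\Psi_\ell$ occupies few frequency bins.* Fix $\ell$ and $N=\kappa\ell$. Divide the circle into closed cells $[\theta_q,\theta_{q+L}]$, with $q$ a multiple of $L$. Call a cell *bad* if $h_\ell>1/(2L)$ somewhere in it, and *good* otherwise.

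With $\Delta=2\pi L/N$ the cell width, each term of $h_\ell$ is $\min\{2,64\Delta/|\theta+\arg\lambda_l|\}$. Its suprema over the cells sum to at most $6+128(1+\ln N)\le136L$. So at most $272pL^2$ of the $N/L\ge2^{15}pL^2$ cells are bad.

Let $\Gamma$ range over the arcs formed by maximal runs of bad cells. Their endpoints lie in good cells. Since $h_{2\ell}\le h_\ell$, Lemma 2 gives $|\Psi_\ell|\le6\cdot2^{-L}$ on the unit circle outside these arcs.

Write $H_\Gamma$ for $H$ times the indicator of $\Gamma$. Define the *ideal pieces* to be $(1-\psi_1)D$ and all $(\Psi_\ell)_\Gamma D$. By (12), their sum differs negligibly from $D$ on $J$. On the unit circle, $|1-\psi_1|\le7$ and $|\Psi_\ell|\le12$, and the arcs for a given $\ell$ are disjoint. By Parseval's identity, the squared norms of the ideal pieces sum to at most

$$(49+144\log_2n)\|D\|_J^2\le\|D\|_J^2/\mu .$$

There are at most $1+272pL^3$ pieces. For the last two bounds in (11), it now suffices to approximate each piece on $J$, with negligible error, by a sequence of the required form.

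*Step 2: Restriction to an arc preserves delay and memory.* Let $H=\Psi_\ell V_j$ and $R'=R_{2\ell}$. Writing $H=(1-\psi_{2\ell})V_j-(1-\psi_\ell)V_j$ shows that $H$ is analytic and bounded by $14B_1$ on $|z|\le R'$. It vanishes to order $\ell$ at the origin. On the rays through the endpoints of $\Gamma$, Lemma 2(ii) gives

$$|H(z)|\le12B_12^{-L}\min\{1,|z|^\ell\}\qquad(|z|\le R').$$

We have $H_\Gamma[\tau]=\frac1{2\pi i}\int_\Gamma H(z)z^{-\tau-1}dz$. For $\tau<\ell$, the integrand is analytic at the origin, and we deform $\Gamma$ onto the two radii. For $\tau\ge N/32$, we deform it outward along the rays to the circle of radius $R'$, where $(R')^{-\tau}\le e^{-L}$. These deformations give

$$|H_\Gamma[\tau]|\le\frac{4B_12^{-L}}{\ell-\tau}\quad(\tau<\ell),\qquad|H_\Gamma[\tau]|\le18B_12^{-L}\quad(\tau\ge N/32). \tag{13}$$

Taking $j=m+1$ shows that (13) also holds for $(\Psi_\ell)_\Gamma$.

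*Step 3: Each narrowband piece is available to an adviser.* Let $t=t_b+s\in J$, where $t_b$ starts a block and $0\le s<\ell$. The difference $D_\infty-D$ is supported after $J$, so it affects time $t$ only through negative lags. By (13) and the Cauchy–Schwarz inequality, $((\Psi_\ell)_\Gamma D)[t]$ differs negligibly from

$$((\Psi_\ell)_\Gamma D_\infty)[t]=\sum_j\big((\Psi_\ell V_j)_\Gamma\,\xi_j\big)[t].$$

Each $\xi_j$ has at most $n$ nonzero samples. Those at or after $t_b$ have lag less than $\ell$, and those before $t_b-N/32$ have lag greater than $N/32$. By (13), dropping them causes negligible error. What remains is

$$\sum_j\sum_{\tau=1}^{N/32}(\Psi_\ell V_j)_\Gamma[s+\tau]\,\xi_j[t_b-\tau]. \tag{14}$$

All lags in (14) lie in $[1,N/16]$. For such a lag $\tau$ and for $\theta=\theta_q+\sigma\theta_1$ with $0\le\sigma<1$, the binomial series gives

$$e^{-i\theta\tau}=e^{-i\theta_q\tau}\sum_{\alpha\ge0}\binom\sigma\alpha\big(e^{-i\theta_1\tau}-1\big)^\alpha .$$

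Here $|\binom\sigma\alpha|\le1$ and $|e^{-i\theta_1\tau}-1|<1/2$. Truncation after $\alpha=L$ has error at most $2^{-L}$. The truncated sum is a combination of $e^{-i\theta_q\tau},\ldots,e^{-i\theta_{q+L}\tau}$. Its coefficients do not depend on $\tau$, and their moduli sum to at most $2^{L+1}$.

Integrate this approximation against $\Psi_\ell V_j/(2\pi)$ over $\Gamma$. Up to a negligible error, (14) becomes

$$\sum_{q,j}c_{q,j}\,e^{-i\theta_qs}\,\Xi_{q,j},\qquad\sum_{q,j}|c_{q,j}|\le28(m+2)B_12^L, \tag{15}$$

with the same vector $c$ for every block.

If $\Gamma$ is $M$ bins long, then $M\ge L$, and (15) uses at most $2M$ consecutive values of $q$ modulo $N$. Let $d$ be the least power of two with $d\ge4M$. The widths chosen in this way for a given $\ell$ sum to at most $8\cdot272pL^3\le\kappa/8$. In particular, some adviser of width $d$ covers these values of $q$. Summing over $\ell$ gives the first bound in (11).

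Replacing $e^{-i\theta_qs}$ by its approximation in (8) changes (15) by at most $\sum|c_{q,j}|/(L+1)!$. This is negligible because $4^L/(L+1)!$ is bounded. The piece is thus approximated by $Fc$. By (15) and $\delta=8^{-L}$, the quantity $\delta\|c\|^2$ is also negligible.

*Step 4: The remaining piece.* By causality, $(1-\psi_1)D=\sum_j((1-\psi_1)V_j)\xi_j$ on $J$. By Lemma 2(i) and Cauchy's estimate, the coefficients at lag $\tau$ are at most $7B_1e^{-64L\tau/\kappa}$ in modulus. Lags beyond $\kappa$ therefore contribute negligibly. All coefficients are real, and the coefficient of $\tilde x[t]$ is $-1$ because $\psi_1(0)=0$. The truncated sum has the form $c_0^T\phi-\tilde x$, with $\delta\|c_0\|^2$ negligible. ∎

### D. The Switching Regret

*Proof of Theorem 1:* For $D$ as in Lemma 3, the bounds (11) and Lemma 1 give

$$\begin{aligned}G_J(D)&\le5+\sum_\nu\Big(2\,\mathrm{Re}\sum_{t\in J}\varepsilon[t]g_\nu[t]-\mu\|g_\nu\|_J^2\Big)\\&=5+\frac1\mu\sum_\nu G_J(\mu g_\nu)=O(m\kappa L^6)=O(mpL^9).\end{aligned} \tag{16}$$

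This holds simultaneously for all dyadic $J$, all denominators $a$ as in Section IV-C, and all admissible filters.

We now return to times $t\ge1$. On each epoch $[n',2n')$, $n'=1,2,4,\ldots$, run a new copy of the algorithm with horizon $n'$. The epochs begun by time $n$ have total length less than $2n$, and each has $L=O(\ln(2nmpB))$. So (9) gives the stated complexity. For the analysis, complete the last epoch with arbitrary data.

Each segment of a competitor is a disjoint union of at most $2(1+\log_2n)$ dyadic intervals. Each of these lies in one epoch and is dyadic relative to the start of that epoch. It therefore suffices to bound the regret by $O(mpL^9)$ on one such interval $J$, in an epoch of length $n'$.

In (1), collect $w_0$ and the contribution of all inputs preceding $J$ into a new initial response, indexed from the start of $J$. This response is a combination of at most $3n'm$ left shifts of $w_0,\ldots,w_m$. The coefficients are at most one in modulus and the shifts are at most $2n'$. It therefore satisfies the recurrence given by $a$ at all indices greater than $p$. It is bounded by $B'(1+\tau)^r$, where $B'=3n'm(3n')^rB$.

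Next we move the poles off the unit circle. Put

$$X=(m+1)(n')^{r+1}B',\qquad\gamma=(2n'X)^{-2},$$

and multiply all $m+1$ responses by $(1-\gamma)^\tau$. On $J$, the old and new predictions are bounded by $X$ and differ by at most $Xn'\gamma$. The competitor's loss on $J$ changes by at most $n'\cdot Xn'\gamma\cdot4X=1$.

The new transfer functions have denominator $a((1-\gamma)z)$. On the unit circle they are bounded by

$$B'\sum_{\tau\ge0}(1+\tau)^r(1-\gamma)^\tau\le B'\,r!\,\gamma^{-r-1}\triangleq B_1 .$$

This is at most $(2n'mB)^{c_r}$ for a suitable $c_r$. The new transfer functions are thus admissible, and (16) bounds the regret on $J$ by $O(mpL^9)$. Summing over at most $2(k+1)(1+\log_2n)$ intervals proves the theorem. ∎

## V. Conclusion

We have shown that one deterministic algorithm competes with every switching IIR filter of a given order and gain, on every bounded sequence and with no stability margin. Its regret is optimal up to logarithmic factors. Up to such factors, its complexity per sample is that of a single recursive least squares filter. The main tool is a method for combining a number of narrowband adaptive filters that grows linearly with the data length, at polylogarithmic cost per sample.

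The complexity bound is amortized and assumes exact arithmetic, and the storage is nearly linear in the data length. The constants and the powers of the logarithm are large and have not been optimized. For memoryless regressors, the regret bound of [1] remains sharper in these factors. We leave open whether a single logarithm per parameter can be attained for IIR filters at comparable complexity.

## References

[1] S. S. Kozat and A. C. Singer, "Universal switching linear least squares prediction," *IEEE Trans. Signal Process.*, vol. 56, no. 1, 2008.

[2] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[3] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. Int. Conf. Mach. Learn.*, 2009.

[4] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

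[5] J. J. Shynk, "Adaptive IIR filtering," *IEEE ASSP Mag.*, vol. 6, no. 2, 1989.

[6] O. Anava, E. Hazan, S. Mannor, and O. Shamir, "Online learning for time series prediction," in *Proc. Conf. Learn. Theory*, 2013.

[7] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064, 2020.

[8] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[10] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," arXiv:1711.00946, 2017.

[11] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," arXiv:2010.05899, 2020.

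[12] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "Spectral filtering for general linear dynamical systems," arXiv:1802.03981, 2018.

[13] A. Marsden and E. Hazan, "The power of second order methods for sequence preconditioning," arXiv:2605.08390, 2026.

[14] Y. Ran-Milo, A. Assos, and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[15] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. Int. Workshop Artif. Intell. Statist.*, 2005.

[16] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[17] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024, revised 2026.

[18] A. Nehorai, "A minimal parameter adaptive notch filter with constrained poles and zeros," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, no. 4, 1985.

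[19] K. K. Parhi and D. G. Messerschmitt, "Pipeline interleaving and parallelism in recursive digital filters, Part I," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, 1989.

[20] J. J. Shynk, "Frequency-domain and multirate adaptive filtering," *IEEE Signal Process. Mag.*, vol. 9, no. 1, 1992.

[21] M. J. Fischer and L. J. Stockmeyer, "Fast on-line integer multiplication," *J. Comput. Syst. Sci.*, vol. 9, 1974.

[22] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, no. 2, 2001.

[23] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, 2001.

[24] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," in *Adv. Neural Inf. Process. Syst.*, 2016.
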